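# Optimal Convergence Rate of Stochastic Approximation in Arbitrary Noise with a Limited Number of Switches

Claude

*Autonomous unpublished manuscript*

**Abstract**—Randomized algorithms of stochastic approximation suppress "almost arbitrary" noise by moving the measurement point at every step. We determine what is lost if the point may be changed only $S$ times in $n$ measurements. The objective is a strongly convex function of $r$ variables with Lipschitz gradient, smoothness $\gamma\ge2$, and minimum in the unit ball. The noise is additive and may react to the inputs after a delay $D$. Put $\Lambda=1+\ln\min\{D,n/S\}$. For $S\ge C_0r(1+\ln\Lambda)$, the minimax mean-square error has the order $\min\{1,(r^2/(S\Lambda^p))^{(\gamma-1)/\gamma}\}$, where $p=2$ for noise with bounded second moments and $p=3$ for bounded noise. The lower bound holds for all $S\le n$. In particular, for $n\gg r^2$ the usual optimal rate requires of the order of $n$ switches, even in nonrandom bounded noise.

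## 1. INTRODUCTION

Suppose that two values $f(x)$ and $f(x')$ are to be compared from $n$ noisy measurements. The cheapest plan keeps the input at $x$ for half of the time and then moves it once to $x'$. In independent centered noise, the difference of the two sample means has mean-square error $\mathcal O(1/n)$. If the noise is only known to be bounded, this plan fails, because the noise may jump together with the input. Choosing between $x$ and $x'$ by a coin toss at each step restores the order $1/n$, but the input is now switched about $n/2$ times.

The same device underlies the randomized versions [2–5] of the Kiefer–Wolfowitz procedure [1] of stochastic approximation (SA). B.T. Polyak and A.B. Tsybakov [4] found the optimal order $n^{-(\gamma-1)/\gamma}$ of the mean-square error for strongly convex functions of smoothness $\gamma$. O.N. Granichin [6] obtained this order for a wide family of trial perturbations in "almost arbitrary" noise. That term covers three situations:

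- an unknown bounded nonrandom sequence;
- a random process with bounded second moments and any dependence structure;
- noise that depends on the past of the algorithm.

The dependence on the dimension $r$ has since been settled. The order $(r^2/n)^{(\gamma-1)/\gamma}$ was attained by A. Akhavan, E. Chzhen, M. Pontil, and A.B. Tsybakov [7]. Matching lower bounds are given in [8] for $\gamma=2$ and in [9, 10] for higher smoothness. The paper [10] also studies the number of adaptive rounds, but a single round may contain any number of different measurement points.

These rates are the same as in white noise. They do not distinguish the three situations, and they do not show whether the incessant perturbation of the input is necessary. On a running plant, where readings are cheap and changes of the set point are not, this is a natural way in which one would try to improve the algorithms of [6].

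We find how far such an improvement can go. For additive noise, and provided that $S$ exceeds a constant multiple of $r\ln\ln n$, a series of $n$ measurements with $S$ switches is worth, up to constant factors,

$$
S,\qquad S\ln^2\frac{en}{S},\qquad S\ln^3\frac{en}{S}
$$

unrestricted measurements. The first value corresponds to noise that may react to the preceding input. The second corresponds to noise with bounded second moments that does not depend on the inputs, and the third to bounded nonrandom noise. Thus, the three situations of [6] have different optimal rates. Our theorems also cover every intermediate reaction delay, with constants independent of the dimension.

The closest earlier work concerns other problems. O. Dekel, J. Ding, T. Koren, and Y. Peres [11] introduced a multiscale random walk to bound the regret of bandits with switching costs; see [12] for switching budgets. Those bandit bounds are tight up to logarithmic factors. The noise in our lower bound is a bounded version of their walk, restarted in blocks, and the way of counting the information carried by a switch is theirs.

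Noise of the same structure hides a unit step in differentially private counting [13, 14]. There, a mean-square error of order $\ln^2n$ is known to be necessary [15]. K. Bairaktari and K.G. Larsen [16] proved that a maximal error of order $\ln^{3/2}n$ is necessary; to our knowledge, their argument also follows the extremes of the noise through dyadic scales. These results are counterparts of our exponents 2 and 3 for detecting a single step. Optimization requires an estimate of the size of the step whose mean-square error decreases in inverse proportion to the number of switches, for every admissible noise. Its construction for bounded noise (Lemma 1) is the main new step. The proofs below do not use the results of [11–16].

## 2. FORMULATION OF THE PROBLEM AND BASIC ASSUMPTIONS

The experimenter chooses points $x_t\in\mathbb R^r$ and observes

$$
y_t=f(x_t)+v_t,\qquad t=1,\dots,n.
$$

This is the model of [6] with $F(w,x)=f(x)$. An *algorithm* has a random seed $\omega$. The point $x_t$ is a measurable function of $\omega,y_1,\dots,y_{t-1}$, and the estimate $\widehat\theta_n$ is a measurable function of $\omega,y_1,\dots,y_n$. A *switch* is an index $t<n$ with $x_{t+1}\ne x_t$. The algorithm may use $n$ and all the parameters introduced below.

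Fix $0<\mu<A$, $M>0$, and $\gamma=\ell+\rho\ge2$, where $\ell$ is an integer and $0<\rho\le1$. For $\gamma=2$ we take $M=A/2$. Let $\mathcal F$ consist of the functions that have a minimum point $\theta^*$ with $\|\theta^*\|\le1$ and satisfy the following conditions from [6] for all $x,\theta\in\mathbb R^r$.

(**A.1**) $(x-\theta^*,\nabla f(x))\ge\mu\|x-\theta^*\|^2$.

(**A.2**) $\|\nabla f(x)-\nabla f(\theta)\|\le A\|x-\theta\|$.

(**A.3**) $f\in C^\ell$ and $|f(x)-\Pi_\theta(x)|\le M\|x-\theta\|^\gamma$, where $\Pi_\theta$ is the Taylor polynomial of $f$ of degree $\ell$ at $\theta$.

For the noise, fix $\sigma>0$ and an integer *delay* $1\le D\le n$, and consider three conditions.

(**B.1**) $v_t=V_t(\xi,x_1,\dots,x_{t-D})$, where the $V_t$ are measurable functions and the random element $\xi$ is independent of $\omega$. For $t\le D$, the value $v_t$ depends on $\xi$ only.

(**B.2**) $\mathrm E\,v_t^2\le\sigma^2$ for all $t$.

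(**B.3**) $|v_t|\le\sigma$ for all $t$.

For $p=2,3$, let $\mathcal V_p(D)$ be the class of noises satisfying (B.1) and (B.$p$). The noise may be chosen with knowledge of $f$ and of the algorithm.

For $D=1$ the noise may depend on the entire past, as in the one-measurement algorithm of [6]. For $D=n$ it does not depend on the inputs. Conditioning on $\xi$ shows that the worst case over $\mathcal V_3(n)$ is the worst case over nonrandom sequences bounded by $\sigma$.

**Formulation of the problem.** For an integer $1\le S\le n$, find the order of

$$
R_p(n,S,D)=\inf\ \sup_{f\in\mathcal F,\ v\in\mathcal V_p(D)}\mathrm E\|\widehat\theta_n-\theta^*\|^2,
$$

where the infimum is over all algorithms making at most $S$ switches.

We use the notation

$$
W=\min\{D,n/S\},\qquad \Lambda=1+\ln W,\qquad N=\frac{S\Lambda^p}{r^2}. \tag{1}
$$

The letters $c,C,C_0,C_1$ denote positive constants depending only on $\gamma,\mu,A,M,\sigma$. The values of $c$ and $C$ may change from line to line.

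## 3. TRIAL PERTURBATION AND THE BASIC ALGORITHMS

We first estimate one difference $\delta=f(x')-f(x)$. The measurements are arranged in *blocks*, and an integer $m\ge1$ controls their number.

If $W<4$, each block is a single measurement. Measure once at $x$ and once at $x'$, and let $\overline y$ be the mean of the two readings. Then make $m$ measurements using independent symmetric signs $\Delta_t$, at $x'$ if $\Delta_t=1$ and at $x$ otherwise. Put

$$
\widehat\delta=\frac2m\sum_t\Delta_t(y_t-\overline y). \tag{2}
$$

If $W\ge4$, put $J=\lfloor\log_2W\rfloor-1\ge1$ and use blocks of length $B=2^{J+1}\le W$. The trial perturbation is one period of a square wave with random phase. Number the instants of a block modulo $B$ and draw $T$ uniformly from the residues, independently for each block. Measure at $x'$ at the instants $T+1,\dots,T+2^J$ and at $x$ at the other instants. A block costs at most three switches, including one at its beginning.

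For $j=0,\dots,J$, consider the windows

$$
I_j^+=\{T+1,\dots,T+2^j\},\qquad I_j^-=\{T-2^j+1,\dots,T\}.
$$

For $p=2$, let $\widehat\delta$ be the mean over $m$ blocks of the statistic

$$
\frac1J\sum_{j=0}^{J-1}2^{-j}\Bigg(\sum_{t\in I_j^+}y_t-\sum_{t\in I_j^-}y_t\Bigg). \tag{3}
$$

This is a dyadic analogue of the formula of F. Lukács [17] for the jump of a function.

For $p=3$, we replace the means by maxima and clip the terms in the manner of P.J. Huber [18]. Put

$$
P_j=\max_{t\in I_j^+}y_t,\qquad Q_j=\max_{t\in I_j^-}y_t,\qquad
\lambda=\frac{24\sigma}{J},\qquad \psi(z)=\max\{-\lambda,\min\{z,\lambda\}\},
$$

$$
G(z)=\sum_{j=0}^{J-1}\Big[\psi(P_j-Q_j-z)-\psi(P_{j+1}-P_j)+\psi(Q_{j+1}-Q_j)\Big]. \tag{4}
$$

The last two terms in (4) do not depend on $\delta$. They make $G(\delta)$ exactly centered, whatever the noise sequence.

Sum $G$ over $m$ blocks and take the smallest zero of the sum; its existence is checked in the Appendix. Repeat this five times, and let $\widehat\delta$ be the median of the five results.

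**Lemma 1.** *Let the noise belong to $\mathcal V_p(D)$, $p\in\{2,3\}$, and let $x,x'$ be chosen before a nonrandom instant at which the above procedure starts. The procedure uses at most $5m$ blocks, each of length at most $W$, and*

$$
\mathrm E(\widehat\delta-\delta)^2\le\frac{C\sigma^2}{m\Lambda^p}.
$$

To minimize $f$, we insert these estimates into finite differences of V. Fabian's type [19] along random orthogonal directions (see, e.g., [20]). Choose $c_1,\dots,c_\ell$ such that

$$
\sum_{l=1}^{\ell}c_l\big(\Pi(l)-\Pi(-l)\big)=\Pi'(0)
$$

for all scalar polynomials $\Pi$ of degree at most $2\ell$. This is a nonsingular Vandermonde system.

If $N\le1$, the algorithm makes no switches and returns zero. Otherwise, put

$$
q=\sqrt{1-\mu^2/A^2},\qquad K=\left\lceil\frac{\ln N}{\ln(1/q)}\right\rceil,
$$

$$
m_k=\left\lceil\frac{(1-q)S}{30\ell r}\,q^{K-k}\right\rceil,\qquad
h_k=\left(\frac r{m_k\Lambda^p}\right)^{\frac1{2\gamma}},\qquad k=1,\dots,K.
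$$

Start from $\theta_0=0$. At stage $k$, draw a new uniformly distributed orthonormal basis $e_1,\dots,e_r$. For each $i\le r$ and $l\le\ell$, use the above procedure with $m=m_k$ to obtain an estimate $\widehat\delta_{il}$ of

$$
f(\theta_{k-1}+lh_ke_i)-f(\theta_{k-1}-lh_ke_i).
$$

Then put

$$
\widehat g_k=\frac1{h_k}\sum_{i=1}^r e_i\sum_{l=1}^{\ell}c_l\widehat\delta_{il},\qquad
\theta_k=\theta_{k-1}-\frac{\mu}{A^2}\,\widehat g_k. \tag{5}
$$

The output is $\widehat\theta_n=\theta_K$. Any remaining time is spent at the last measurement point.

## 4. CONVERGENCE RATE

The lower bound holds under a weaker restriction than a limit on the switches. Short moves are charged in proportion to their length, and the budget has to be met only on average.

**Theorem 1.** *Let $p\in\{2,3\}$, let $1\le S,D\le n$ be integers, and put $h=\min\{1,N^{-1/(2\gamma)}\}$. Suppose that an algorithm satisfies*

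$$
\mathrm E\sum_{t=1}^{n-1}\min\left\{1,\frac{\|x_{t+1}-x_t\|}{h}\right\}\le S \tag{6}
$$

*for all $f\in\mathcal F$ and $v\in\mathcal V_p(D)$. Then*

$$
\sup_{f\in\mathcal F,\ v\in\mathcal V_p(D)}\mathrm E\|\widehat\theta_n-\theta^*\|^2\ge c\min\left\{1,N^{-\frac{\gamma-1}{\gamma}}\right\}. \tag{7}
$$

**Theorem 2.** *There is a constant $C_0$ such that the following holds for $p\in\{2,3\}$, $1\le D\le n$, and $C_0r(1+\ln\Lambda)\le S\le n$. Algorithm* (5) *makes at most $n$ measurements and at most $S$ switches, and*

$$
\sup_{f\in\mathcal F,\ v\in\mathcal V_p(D)}\mathrm E\|\widehat\theta_n-\theta^*\|^2\le C\min\left\{1,N^{-\frac{\gamma-1}{\gamma}}\right\}.
$$

All proofs are collected in the Appendix.

Every algorithm with at most $S$ switches satisfies (6). Therefore, in the range of Theorem 2,

$$
R_p(n,S,D)\asymp\min\left\{1,\left(\frac{r^2}{S\,\ln^p\big(e\min\{D,n/S\}\big)}\right)^{\frac{\gamma-1}{\gamma}}\right\}, \tag{8}
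$$

with constants independent of $n,S,D,r$. For $S=n$ this is the known rate [7–10]. The next statement shows how much excitation that rate requires.

**Corollary.** *For every $L>0$ there is an $\epsilon>0$, independent of $n$ and $r$, with the following property. Let $n\ge r^2/\epsilon$. Suppose that an algorithm has mean-square error at most $L(r^2/n)^{(\gamma-1)/\gamma}$ for all $f\in\mathcal F$ and all nonrandom noises with $|v_t|\le\sigma$. Then, for some such function and noise, its expected number of switches is at least $\epsilon n$, and*

$$
\mathrm E\sum_{t=1}^{n-1}\|x_{t+1}-x_t\|\ge\epsilon\, r^{\frac1\gamma}\,n^{1-\frac1{2\gamma}}.
$$

The trial perturbations of [6] have amplitudes proportional to $t^{-1/(2\gamma)}$, so their total length has the order $n^{1-1/(2\gamma)}$. For fixed $r$, no algorithm can reduce the order of either the number of moves or their total length and still keep the optimal rate.

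Independent centered noise behaves differently. There a difference is estimated with mean-square error $2\sigma^2/m$ by two sample means, at the cost of two switches. Use this estimate in (5), with the parameters corresponding to $S=n\ge C_0r$. The proof of Theorem 2 then gives the unrestricted optimal rate with $\mathcal O(r\ln n)$ switches.

Higher moments cannot replace boundedness in the case $p=3$. The noise used in the proof of Theorem 1 for $p=2$ has uniformly sub-Gaussian tails.

## 5. EXAMPLE

Let $r=1$ and $\gamma=2$. Formula (8) gives the following orders of the minimax mean-square error as $n\to\infty$.

| Noise | $S=n$ | $S=\lceil\sqrt n\rceil$ | $S=\lceil\ln n\rceil$ |
|---|---|---|---|
| Reacting to the past, $D=1$ | $n^{-1/2}$ | $n^{-1/4}$ | $(\ln n)^{-1/2}$ |
| Bounded second moments, $D=n$ | $n^{-1/2}$ | $n^{-1/4}(\ln n)^{-1}$ | $(\ln n)^{-3/2}$ |
| Bounded and nonrandom | $n^{-1/2}$ | $n^{-1/4}(\ln n)^{-3/2}$ | $(\ln n)^{-2}$ |

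A simple noise shows why we use the nonlinear statistic (4) for the last row. Let $J\ge2$, and let $v_t=-\sigma$ in the first half of each block and $v_t=\sigma$ in the second half.

With probability $1/8$, between $1$ and $2^{J-2}$ instants of the first half remain after $T$. In this case the noise contributes a nonnegative amount to every term of the sum in (3), and at least $\sigma$ to the term $j=J-1$. The errors of different blocks are independent and centered. The linear estimate therefore has mean-square error at least $\sigma^2/(8mJ^2)$.

In (4), the influence of any one scale is limited to the order $\sigma/J$. Little information is lost by such clipping, because the maxima of a bounded sequence can grow by only $2\sigma$ over all $J$ scales together.

## 6. CONCLUSIONS

Persistent perturbation of the input is necessary for the optimal rate of SA in arbitrary noise. When the perturbation is limited, the accuracy is determined mainly by the number of switches. The measurements between switches add a logarithmic factor, and do so only to the extent that the noise is slow to react. The power of this logarithm is two under a bound on the second moments and three under a bound on the amplitude.

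The lower bound applies also to the more general observations $F(w_t,x_t)+v_t$ of [6], whereas the upper bound is proved only for additive noise. We have not determined the exact constants, or the exact order for $S<C_0r(1+\ln\Lambda)$.

## APPENDIX

**Proof of Lemma 1.** For a given block, let $\mathcal G$ be the $\sigma$-algebra generated by $\xi$ and by all random choices made before the phase or sign of that block is drawn. The block has length at most $D$. By (B.1), all its noise values are $\mathcal G$-measurable, as are $x$ and $x'$. Its phase $T$, or its sign $\Delta_t$, is independent of $\mathcal G$. The claims about the number and length of the blocks follow from the construction.

*The case $W<4$.* Let $\overline v$ be the mean noise in the two preliminary measurements. By (2),

$$
\widehat\delta-\delta=\frac2m\sum_t\Delta_t(v_t-\overline v).
$$

The terms are orthogonal, so the mean-square error is at most $16\sigma^2/m$. This suffices because $\Lambda<3$.

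In the remaining cases $\Lambda\le4J$. We extend the noise of a block periodically and write $\mathrm E_T$ for the expectation over $T$ given $\mathcal G$. The distribution of $T$ is invariant under shifts.

*The case $W\ge4$, $p=2$.* The error of (3) is $1/J$ times the value at $T$ of a cyclic convolution of $v$. The transfer function of this convolution is

$$
\sum_{j=0}^{J-1}2^{-j}\big(z+\dots+z^{2^j}\big)\big(1-z^{-2^j}\big),\qquad z^B=1.
$$

It vanishes at $z=1$. For $s=|1-z|>0$, its modulus is at most

$$
\sum_j\frac{|1-z^{2^j}|^2}{2^js}\le\sum_j\min\left\{2^js,\frac4{2^js}\right\}\le8.
$$

Hence the error has zero conditional mean. By the Parseval identity, its conditional second moment is at most $64J^{-2}B^{-1}\sum_tv_t^2$, where the sum is over the block. The errors of successive blocks are martingale differences, and (B.2) gives

$$
\mathrm E(\widehat\delta-\delta)^2\le\frac{64\sigma^2}{mJ^2}.
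$$

*The case $W\ge4$, $p=3$.* We proceed in four steps.

*Step 1: moving maxima.* For integers $L\ge1$, put

$$
H_L(t)=\max\{v_{t+1},\dots,v_{t+L}\},\qquad \varphi(L)=\mathrm E_TH_L(T).
$$

The sequence $\varphi$ is nondecreasing and takes values in $[-\sigma,\sigma]$. It is also concave. Indeed, for $L\ge2$, the value $H_{L+1}(t)$ is the larger of $H_L(t)$ and $H_L(t+1)$, while $H_{L-1}(t+1)$ does not exceed the smaller. Averaging gives $\varphi(L+1)+\varphi(L-1)\le2\varphi(L)$.

The identity $|a-b|=2\max\{a,b\}-a-b$ gives

$$
\mathrm E_T|H_L(T+s)-H_L(T)|=2\big(\varphi(L+s)-\varphi(L)\big),\qquad 1\le s\le L. \tag{9}
$$

Put

$$
d_j=\varphi(2^{j+1})-\varphi(2^j),\qquad X_j(t)=H_{2^j}(t)-H_{2^j}(t-2^j).
$$

Then $d_j\ge0$, $\sum_jd_j\le2\sigma$, and $\mathrm E_T|X_j(T)|=2d_j$. For $j<k$, formula (9) and concavity yield

$$
\mathrm E_T|X_k(T+2^j)-X_k(T)|\le4\big(\varphi(2^k+2^j)-\varphi(2^k)\big)\le8\cdot2^{j-k}d_{k-1}. \tag{10}
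$$

*Step 2: the scales are almost orthogonal.* Write $z_+=\max\{z,0\}$. The input is constant on each of $I_J^+$ and $I_J^-$. Therefore, for $j<J$,

$$
P_j-Q_j=\delta+X_j(T),
$$

$$
P_{j+1}-P_j=\big(X_j(T+2^j)\big)_+,\qquad Q_{j+1}-Q_j=\big(-X_j(T-2^j)\big)_+.
$$

The functions $\psi_\pm(z)=\min\{\lambda,(\pm z)_+\}$ are 1-Lipschitz, and $\psi=\psi_+-\psi_-$. Define

$$
g_j^\pm(t)=\psi_\pm(X_j(t))-\psi_\pm(X_j(t\pm2^j)),\qquad G^\pm=\sum_{j=0}^{J-1}g_j^\pm(T).
$$

Then $G(\delta)=G^+-G^-$. The increments of $P_j$ are nonnegative and sum to at most $2\sigma$, and the same is true for $Q_j$. Hence

$$
\sum_{j=0}^{J-1}\min\{|X_j(T)|,\lambda\}\le G^++G^-+4\sigma. \tag{11}
$$

By shift invariance, $\mathrm E_Tg_j^\pm(T)=0$. Since $|g_j^\pm|\le\lambda$,

$$
\mathrm E_Tg_j^\pm(T)^2\le2\lambda\,\mathrm E_T|X_j(T)|=4\lambda d_j.
$$

For $j<k$, shift invariance and (10) give

$$
\big|\mathrm E_Tg_j^\pm(T)g_k^\pm(T)\big|
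=\Big|\mathrm E_T\,\psi_\pm(X_j(T))\big(g_k^\pm(T)-g_k^\pm(T\mp2^j)\big)\Big|
\le16\lambda\,2^{j-k}d_{k-1}.
$$

Summing over $j$ and $k$, we obtain

$$
\mathrm E_TG^\pm=0,\qquad \mathrm E_T(G^\pm)^2\le(4+32)\lambda\sum_jd_j\le72\lambda\sigma. \tag{12}
$$

*Step 3: one group of $m$ blocks.* A bar denotes summation over the group. Probabilities and expectations in this step are conditional on the $\sigma$-algebra $\mathcal G$ of its first block. By (12) and the martingale property,

$$
\mathrm E\big(\overline G{}^\pm\big)^2\le72m\lambda\sigma=\frac{1728\,m\sigma^2}{J}. \tag{13}
$$

The function $\overline G(z)$ is continuous and nonincreasing. The terms of $\overline G$ that do not involve $z$ have a sum of modulus at most $2m\sigma$. Also, $mJ\lambda=24m\sigma$ and $|X_j|\le2\sigma$. Thus $\overline G(z)>0$ for $z\le\delta-2\sigma-\lambda$, and $\overline G(z)<0$ for $z\ge\delta+2\sigma+\lambda$. The smallest zero $z^*$ therefore exists, and always

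$$
|z^*-\delta|\le2\sigma+\lambda\le26\sigma. \tag{14}
$$

Let $\mathcal E$ be the event that both $|\overline G{}^+|$ and $|\overline G{}^-|$ are at most $m\sigma$. By (13), its complement has probability at most $C/(mJ)$.

On $\mathcal E$, the left-hand sides of (11) sum over the group to at most $6m\sigma$. Hence at most $12m\sigma/\lambda=mJ/2$ of the $mJ$ numbers $X_j(T)$ exceed $\lambda/2$ in modulus. Each of the others stays in the linear part of $\psi$ when shifted by at most $\lambda/2$. Consequently, for $0\le s\le\lambda/2$,

$$
\overline G(\delta+s)\le\overline G(\delta)-\frac{mJs}2,\qquad
\overline G(\delta-s)\ge\overline G(\delta)+\frac{mJs}2.
$$

At $s=\lambda/2$ we have $mJs/2=6m\sigma$, whereas $|\overline G(\delta)|\le2m\sigma$. It follows that on $\mathcal E$,

$$
|z^*-\delta|\le\frac{2|\overline G(\delta)|}{mJ}.
$$

By (13) and the Chebyshev inequality, for every $s>0$,

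$$
\mathrm P\{|z^*-\delta|>s\}\le\beta(s):=\frac C{mJ}+\min\left\{1,\frac{C\sigma^2}{mJ^3s^2}\right\}. \tag{15}
$$

*Step 4: the median.* If the median differs from $\delta$ by more than $s$, then so do at least three of the five zeros. The bound (15) is nonrandom and holds conditionally on the preceding groups. This event therefore has probability at most $10\beta(s)^3$. Using (14), we conclude that

$$
\mathrm E(\widehat\delta-\delta)^2\le20\int_0^{26\sigma}s\,\beta(s)^3\,ds
\le\frac{C\sigma^2}{(mJ)^3}+\frac{C\sigma^2}{mJ^3}.
$$

Since $\Lambda\le4J$, the lemma follows. ∎

**Proof of Theorem 1.** We construct a family of functions and noises for which the observations reduce to a linear regression with small regressors.

*Step 1: the functions.* Fix an infinitely differentiable $\chi:\mathbb R\to[0,1]$ equal to one on $(-\infty,1/2]$ and to zero on $[1,\infty)$. Put $\overline\mu=(\mu+A)/2$ and

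$$
\Phi(x)=x\,\chi\big(\|x\|^2/h^2\big),\qquad f_u(x)=\frac{\overline\mu}2\|x\|^2-(u,\Phi(x)).
$$

Here $u\in[-w,w]^r$ with $w=\varepsilon h^{\gamma-1}/\sqrt r$, so that $\|u\|\le\varepsilon h^{\gamma-1}$. The constant $\varepsilon>0$ is chosen below.

Any line can be written as $x=h(x_0+se)$ with $\|e\|=1$ and $(x_0,e)=0$. On this line,

$$
(u,\Phi(x))=h\big((u,x_0)+s(u,e)\big)\,\chi\big(\|x_0\|^2+s^2\big),
$$

which vanishes unless $\|x_0\|\le1$ and $|s|\le1$. Hence the $k$th derivative of $(u,\Phi)$ in any unit direction is bounded by $C\|u\|h^{1-k}$ for $k\le\ell+1$, with $C$ independent of $r$.

For $k=2$ this bound is at most $C\varepsilon$, because $h\le1$. For small $\varepsilon$, the Hessian of $f_u$ thus lies between $\mu I$ and $AI$. This gives (A.1), (A.2), and, for $\gamma=2$, also (A.3).

The bounds for $k=\ell$ and $k=\ell+1$ show that, over a distance $d$ along a line, the $\ell$th derivative of $(u,\Phi)$ changes by at most

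$$
C\varepsilon\min\{2h^\rho,h^{\rho-1}d\}\le2C\varepsilon d^\rho.
$$

For $\gamma>2$ the quadratic term has no Taylor remainder, so (A.3) holds for small $\varepsilon$.

We fix such an $\varepsilon$ with $\varepsilon\le\min\{\overline\mu,\sigma\}/2$. Then $\|u/\overline\mu\|\le h/2$, and $\Phi(x)=x$ near the point $u/\overline\mu$. Thus $f_u\in\mathcal F$ and its minimum point is $\theta^*=u/\overline\mu$. Moreover, using the bound for $k=1$,

$$
\|\Phi\|\le h,\qquad |(u,\Phi)|\le\frac\sigma2,\qquad
\|\Phi(x')-\Phi(x)\|\le C_1h\min\left\{1,\frac{\|x'-x\|}h\right\}. \tag{16}
$$

*Step 2: the noise.* In this proof, put $J=\lceil\log_2W\rceil$ and $B=2^J\ge W$. Then $J+1\le2\Lambda$.

Call $t$ a *root* if $B$ divides $t-1$. The roots split the time axis into blocks of length $B$, the last one possibly shorter. For any other $t$, let $2^j$ be the largest power of two dividing $t-1$, and put $t^-=t-2^j$. The instant $t^-$ lies in the same block as $t$, and at most $J$ such steps lead from $t$ to the root.

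For $b>0$, let $\nu_b(z)=b^{-1}\cos^2(\pi z/(2b))$ on $[-b,b]$, and let $\nu_b=0$ elsewhere. This density is continuously differentiable and has Fisher information $\pi^2/b^2$. Let $\xi_1,\dots,\xi_n$ be independent with density $\nu_b$, where

$$
b=\frac\sigma2(J+1)^{-\frac{p-1}2}.
$$

Following [11], put $\eta_t=\xi_t$ at the roots and $\eta_t=\eta_{t^-}+\xi_t$ elsewhere. Each $\eta_t$ is a sum of at most $J+1$ independent centered terms. Therefore $\mathrm E\eta_t^2\le\sigma^2/4$ if $p=2$, and $|\eta_t|\le\sigma/2$ if $p=3$.

If $D\ge n/S$, let $v_t=\eta_t$ for all $t$. If $D<n/S$, let $v_t=\eta_t$ in the first block, and in a later block with root $t_0$ let

$$
v_t=\eta_t+(u,\Phi(x_{t_0-B})).
$$

In the latter case $B\ge D$, so (B.1) holds. By (16), the noise belongs to $\mathcal V_p(D)$ in both cases.

*Step 3: reduction to a regression.* Put $\widetilde y_t=y_t-\overline\mu\|x_t\|^2/2$. Let $z_t=\widetilde y_t$ at the roots and $z_t=\widetilde y_t-\widetilde y_{t^-}$ elsewhere. For a fixed seed, the sequences $y_1,\dots,y_t$ and $z_1,\dots,z_t$ determine each other without knowledge of $u$. We have

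$$
z_t=\xi_t-(u,a_t), \tag{17}
$$

where

$$
a_t=\begin{cases}
\Phi(x_t)-\Phi(x_{t^-})&\text{if $t$ is not a root},\\
\Phi(x_t)-\Phi(x_{t-B})&\text{if $t>1$ is a root and $D<n/S$},\\
\Phi(x_t)&\text{at the other roots}.
\end{cases}
$$

The vector $a_t$ is a function of $\omega,z_1,\dots,z_{t-1}$.

There are at most $S$ instants of the third kind. Indeed, there is one if $D<n/S$, and there are $\lceil n/B\rceil\le S$ otherwise. At each of them $\|a_t\|\le h$.

In the first two cases, $a_t$ is an increment of $\Phi(x_s)$ over a time interval, and $\|a_t\|\le2h$. So $\|a_t\|^2$ is at most $2h$ times the sum of $\|\Phi(x_{s+1})-\Phi(x_s)\|$ over that interval. The possible lengths of the intervals are $1,2,\dots,2^J$, and intervals of equal length do not overlap. Each step $s\to s+1$ is thus counted at most $J+1$ times. By (6) and (16), for every $u$,

$$
\mathrm E\sum_t\|a_t\|^2\le2C_1h^2(J+1)S+h^2S.
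$$

By the choice of $b$, and because $N\le h^{-2\gamma}$,

$$
b^{-2}\,\mathrm E\sum_t\|a_t\|^2\le Ch^2S\Lambda^p=Cr^2h^2N\le Cr^2h^{2-2\gamma}. \tag{18}
$$

*Step 4: the risk.* We use the van Trees argument (see [21]). Let the coordinates of $u$ be independent with density $\nu_w$, and independent of $\omega$ and of the $\xi_t$. Let $\widehat u$ be the projection of $\overline\mu\,\widehat\theta_n$ onto $[-w,w]^r$. Then $\|\widehat u-u\|\le\overline\mu\|\widehat\theta_n-\theta^*\|$.

Given $\omega$, the joint density of $u$ and $z=(z_1,\dots,z_n)$ is, by (17),

$$
g(u,z)=\prod_{i=1}^r\nu_w(u^{(i)})\prod_{t=1}^n\nu_b\big(z_t+(u,a_t)\big).
$$

It is continuously differentiable and compactly supported in $u$, and $\nabla_ug=0$ wherever $g=0$. Its logarithmic gradient is

$$
\zeta=\left(\frac{\nu_w'}{\nu_w}(u^{(i)})\right)_{i=1}^r+\sum_{t=1}^na_t\frac{\nu_b'}{\nu_b}(\xi_t).
$$

Integration by parts in each coordinate of $u$ gives $\mathrm E(\widehat u-u,\zeta)=r$.

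The factor $(\nu_b'/\nu_b)(\xi_t)$ is centered and independent of $u,\omega,\xi_1,\dots,\xi_{t-1}$, which determine $a_t$. The terms of $\zeta$ are therefore orthogonal, and (18) gives

$$
\mathrm E\|\zeta\|^2=\frac{\pi^2r}{w^2}+\frac{\pi^2}{b^2}\,\mathrm E\sum_t\|a_t\|^2\le Cr^2h^{2-2\gamma}.
$$

By the Cauchy–Schwarz inequality,

$$
\mathrm E\|\widehat u-u\|^2\ge\frac{r^2}{\mathrm E\|\zeta\|^2}\ge ch^{2\gamma-2}.
$$

The supremum over $u$ is at least the average, which proves (7). ∎

**Proof of Theorem 2.** If $N\le1$, the zero estimate has error at most one. Let $N>1$.

*Step 1: the budget.* By Lemma 1, the number of blocks is at most

$$
5\ell r\sum_{k=1}^Km_k\le\frac S6+5\ell rK.
$$

Since $N\le(S/r)\Lambda^3$, we have $K\le C(1+\ln(S/r)+\ln\Lambda)$. If $C_0$ is large enough, the assumption $S/r\ge C_0(1+\ln\Lambda)$ implies $K\le S/(30\ell r)$.

There are then at most $S/3$ blocks. Each costs at most three switches and at most $W\le n/S$ measurements, so both budgets are met. The starting instants of all blocks are nonrandom, as Lemma 1 requires.

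*Step 2: the gradient estimate.* Let $d=\|x-\theta\|>0$. By (A.3), the polynomial $\Pi_x-\Pi_\theta$ is bounded by $M(1+2^\gamma)d^\gamma$ on the ball of radius $d$ about $x$. For a scalar polynomial $\Pi$ of degree at most $\ell$, the Bernstein inequality gives $|\Pi'(0)|\le(\ell/d)\max_{[-d,d]}|\Pi|$. Applying it on the lines through $x$, we obtain

$$
\|\nabla f(x)-\nabla\Pi_\theta(x)\|\le C\|x-\theta\|^{\gamma-1}. \tag{19}
$$

Fix stage $k$, condition on the preceding stages, and put $\theta=\theta_{k-1}$. The error of the exact finite difference in the direction $e$ is

$$
\Gamma(e)=\frac1{h_k}\sum_{l=1}^{\ell}c_l\big(f(\theta+lh_ke)-f(\theta-lh_ke)\big)-(\nabla f(\theta),e).
$$

By the choice of the $c_l$, it does not change when $f$ is replaced by $f-\Pi_\theta$. By (A.3) and (19), both $|\Gamma(e)|$ and $\|\nabla\Gamma(e)\|$ are at most $Ch_k^{\gamma-1}$ for $\|e\|\le1$.

As in [7], we use the Poincaré inequality for the uniform distribution on the unit sphere: for $r\ge2$, the variance of $\Gamma$ is at most $\mathrm E\|\nabla\Gamma\|^2/(r-1)$. The function $\Gamma$ is odd, so its mean is zero. Each $e_i$ is uniform on the sphere, and hence

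$$
\mathrm E\sum_{i=1}^r\Gamma(e_i)^2\le Ch_k^{2\gamma-2}.
$$

For $r=1$ this follows directly from the bound on $|\Gamma|$.

We now take unconditional expectations. Orthonormality of the basis and Lemma 1 give

$$
\mathrm E\|\widehat g_k-\nabla f(\theta_{k-1})\|^2
\le C\left(h_k^{2\gamma-2}+\frac r{m_k\Lambda^ph_k^2}\right)\le Ch_k^{2\gamma-2}. \tag{20}
$$

Neither unbiasedness nor independence of the $\widehat\delta_{il}$ is needed here.

*Step 3: the recursion.* By (A.1), (A.2), and $\nabla f(\theta^*)=0$,

$$
\|\theta-\theta^*-\mu A^{-2}\nabla f(\theta)\|\le q\|\theta-\theta^*\|.
$$

Put $\varkappa=(\gamma-1)/(2\gamma)<1/2$. The definition of $m_k$ yields

$$
h_k^{\gamma-1}=\left(\frac r{m_k\Lambda^p}\right)^{\varkappa}\le CN^{-\varkappa}q^{-(K-k)/2}.
$$

Let $E_k=(\mathrm E\|\theta_k-\theta^*\|^2)^{1/2}$. By (5), (20), and the Minkowski inequality, $E_k\le qE_{k-1}+Ch_k^{\gamma-1}$. Since $E_0\le1$ and $q^K\le1/N$,

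$$
E_K\le q^K+CN^{-\varkappa}\sum_{k=1}^Kq^{(K-k)/2}\le CN^{-\varkappa}.
$$

Squaring proves the theorem. ∎

**Proof of the Corollary.** Take $p=3$, $D=n$, and $S=\lceil\epsilon n\rceil$, where $0<\epsilon<1$. Put $\epsilon'=2\epsilon\ln^3(e/\epsilon)$. For $n\ge r^2/\epsilon$ we have $S\le2\epsilon n$ and $\max\{1,N\}\le\epsilon'n/r^2$. Hence

$$
h\ge\left(\frac{r^2}{\epsilon'n}\right)^{\frac1{2\gamma}}.
$$

Choose $\epsilon$ so small that $\epsilon'\le1$ and $c(\epsilon')^{-(\gamma-1)/\gamma}>L$, where $c$ is the constant in (7).

By conditioning on $\xi$, the assumed accuracy extends to all of $\mathcal V_3(n)$, and it then contradicts (7). So (6) fails for some $f$ and some noise. Conditioning on $\xi$ again, we may take this noise nonrandom.

The sum in (6) does not exceed the number of switches, and it does not exceed $h^{-1}\sum_t\|x_{t+1}-x_t\|$. Both assertions follow, since $S\ge\epsilon n$ and $h\ge(r^2/n)^{1/(2\gamma)}$. ∎
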